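# Following the Penalty Path via Feedbacks: Exact Approximation Factors

Claude

*Autonomous unpublished manuscript*

## Preface

Kryazhimskii [1] solves a static convex program by steering a control system and reading off the ratios $x(t)/t$. He presents one of his feedbacks, $\alpha$-shifting, as a dynamical form of the penalty method. His estimates compare $x(t)/t$ with solutions of the constrained problem. They do not say how well $x(t)/t$ solves the penalty problem itself. The present paper answers that question.

## Abstract

A nonnegative convex function is minimized over a convex compact set in $\mathbf R^n$ under linear equality constraints. The $\alpha$-shifting feedback is applied, with controls ranging over the whole set. In continuous time, the state-over-time ratio is shown to minimize the current quadratic penalty function, at every instant, up to the factor $2/(2-k)=1.1776\ldots$, where $k\in\,]0,1[$ solves $k-\ln k=3/2$. A planar problem attains this factor. The exact worst-case factor is also found when the constant gain $\alpha$ is replaced by $\alpha t^\gamma$, for every $\gamma\ge0$. It is finite if and only if $\gamma\le2$, equals 1 only at $\gamma=1$, and equals 2 at $\gamma=2$. For $1<\gamma\le2$ one obtains "immediate solution" trajectories, whose ratios start at the solution set and follow the penalty path backward within this factor. For the constant gain, the additional error of discrete control is estimated.

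**Key words:** convex programming, feedback control, penalty method, differential inclusions, inverse scale space.

**AMS subject classification:** 90C25, 93B52, 34A60.

## 1 Approach

### 1.1 Problem: Setting, Assumptions, Question

Consider the problem
$$\text{minimize } J(x),\qquad x\in M,\qquad Fx=b. \tag{1.1}$$
The function $J$ is convex on $\mathbf R^n$, the set $M\subset\mathbf R^n$ is convex and compact, $F$ is an $r\times n$ matrix, and the constraints are consistent. Write $J^0$ for the optimal value and $X^0$ for the solution set, and put $K_F=\max_{u\in M}|Fu-b|$. We assume throughout that
$$J\ge0\quad\text{on } M. \tag{1.2}$$
This can be arranged by adding a constant to $J$, which does not change the trajectories below. The results are strongest when $\min_MJ=0$.

For $a>0$ let
$$P_a(z)=|Fz-b|^2+aJ(z),\qquad P_a^0=\min_{z\in M}P_a(z).$$
As $a$ varies, the minimizers form the *penalty path*.

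Fix $\alpha>0$ and $\gamma\ge0$, and define the feedback
$$\mathcal U(t,x)=\operatorname{argmin}\{2(Fx-tb)^TFu+\alpha t^\gamma J(u)\ :\ u\in M\}. \tag{1.3}$$
A *trajectory* is a locally absolutely continuous function $x(\cdot)$ on $[0,\infty[$ with $x(0)=0$ and $\dot x(t)\in\mathcal U(t,x(t))$ almost everywhere. The map $\mathcal U$ is upper semicontinuous and has nonempty convex compact values in $M$. Hence the inclusion is solvable on the half-line from every initial position [3, Chapter 2]. Convexity of $M$ gives $x(t)/t\in M$.

For $\gamma=0$, (1.3) is the $\alpha$-shifting contingent feedback of [1, Section 3.2], an instance of extremal shifting [2]. The auxiliary sets $Q(t,x)$ of [1] are taken equal to $M$, as in the examples of $\alpha$-shifting given there.

The feedback minimizes $P_{a(t)}$ with its quadratic term linearized at $x/t$, where
$$a(t)=\alpha t^{\gamma-1}.$$
We ask how well $x(t)/t$ minimizes $P_{a(t)}$ itself. Let $C(\gamma)$ be the least constant $C$ such that
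$$P_{a(t)}(x(t)/t)\le C\,P^0_{a(t)} \tag{1.4}$$
for all problems (1.1), (1.2) in all dimensions, all $\alpha>0$, all trajectories and all $t>0$. Put $C(\gamma)=\infty$ if there is no such constant.

### 1.2 Outline of the Results

We determine $C(\gamma)$ for all $\gamma\ge0$.

| Exponent | $C(\gamma)$ | Theorem |
|---|---|---|
| $\gamma=0$ | $1.1776\ldots$ | 3.2 |
| $0<\gamma<1$ | $1+1/R$, with $R$ defined by (3.3), (3.4) | 3.1 |
| $\gamma=1$ | $1$ | 4.1 |
| $1<\gamma<2$ | formula (4.3) | 4.1 |
| $\gamma=2$ | $2$ | 4.1 |
| $\gamma>2$ | $\infty$ | 4.1 |

The lower bounds use only planar problems with a linear objective and one scalar constraint. Thus the worst case does not deteriorate with dimension.

The estimate of [1] is $P_{a(t)}(x(t)/t)\le a(t)J^0$, for $\gamma=0$. It yields no finite factor. For example, with $M=[0,1]$, $J(z)=hz$ and the constraint $z=1$, one has $P_a^0\le1$, whereas $aJ^0=ah$ is arbitrarily large.

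The case $\gamma=0$ later reappeared as the inverse scale space flow [6]. Exact relations between that flow and penalized problems are known under structural assumptions [7]. The closest result known to us is due to Berthier [8]. It concerns diagonal linear networks in a limit which corresponds to the flow with $J$ the $\ell_1$ norm (see [9]). Berthier shows that the time average minimizes the lasso objective if the rescaled lasso path is monotone. Otherwise he bounds the gap through the deviation from monotonicity and a problem-dependent constant. Theorem 3.2 bounds the relative gap of the flow by an absolute constant, with no monotonicity assumption and for every nonnegative convex $J$ (Example 3.2).

Other comparisons of early stopping with explicit regularization concern last iterates. They bound statistical risks [10], distances between paths [11], or penalized values at two different penalty weights [12]. For mirror descent, the ratio of the weights in [12] depends on the conditioning of the mirror map.

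Growing gains are familiar from dual averaging [4] and from conditional gradient methods with a moving penalty [5]. The usual choice there corresponds to $\gamma=1/2$. Our upper bound takes a weighted sum of valid inequalities and completes a square, in the spirit of performance estimation [13]. The main task is to find weights for which a trajectory of a convex problem leaves no slack.

### 1.3 Trajectories

Put $l(t)=Fx(t)-tb$. The argument of [1] extends to variable gains as follows.

**Lemma 1.1** *For every $\gamma\ge0$ and every trajectory, $P_{a(t)}(x(t)/t)\le a(t)J^0$. Consequently $\operatorname{dist}(x(t)/t,X^0)\to0$ as $t\to\infty$ if $\gamma<1$, and as $t\to0$ if $\gamma>1$.*

**Proof.** Comparing $\dot x(t)$ with a point of $X^0$ in (1.3), we get
$$(|l|^2)'\le\alpha t^\gamma(J^0-J(\dot x)).$$
By (1.2), $t^{-\gamma}|l|^2\le\alpha J^0t$. Moreover, $(t^{-\gamma}|l|^2)'\le\alpha(J^0-J(\dot x))$. Integrate from 0, multiply by $t^{\gamma-2}$, and use Jensen's inequality. This gives the estimate.

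It follows that $J(x(t)/t)\le J^0$ and $|Fx(t)/t-b|^2\le a(t)J^0$. Compactness of $M$ gives the convergence. □

The substitution $x(s)\mapsto x(ts)/t$, $J\mapsto a(t)J/2$ reduces (1.4) to the case
$$t=1,\qquad\alpha=2.$$
All further proofs use this normalization. For $0<s\le1$ put
$$g(s)=s^\gamma,\qquad\lambda(s)=l(s)/g(s),\qquad j(s)=J(\dot x(s)),$$
$$d(v)=\min_{u\in M}\{J(u)+v^T(Fu-b)\},\qquad D(s)=d(\lambda(s)).$$
The differential inclusion says that $\dot x(s)$ attains the minimum defining $d(\lambda(s))$. By Jensen's inequality,
$$P_2(x(1))\le\Pi:=|l(1)|^2+2\int_0^1j\,ds, \tag{1.5}$$
with equality for linear $J$.

**Lemma 1.2** *The function $D$ is locally Lipschitz on $]0,1]$, and almost everywhere*
$$D=j+\lambda^T\dot l,\qquad\dot D=\dot l^T\dot\lambda.$$

**Proof.** The function $d$ is Lipschitz and $\lambda$ is locally Lipschitz. The first equality expresses the minimality of $\dot x(s)$. It implies
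$$D(s')-D(s)\le\dot l(s)^T(\lambda(s')-\lambda(s))$$
for all $s'$. Divide by $s'-s$ and let $s'\to s$ from both sides. □

## 2 Estimates

### 2.1 Upper Estimate

The next definition pairs a candidate $L$ for the worst discrepancy $l$ with a weight $\varphi$ that certifies it.

Let $0\le\gamma\le2$ and $0\le\sigma\le\tau<1$, where $\sigma=0$ unless $0<\gamma<1$. A pair $(L,\varphi)$ of scalar functions on $[0,1]$ is called a *profile* if it satisfies the following three conditions.

**(P1)** $L\in C^1[0,1]$, $\dot L$ is absolutely continuous, $L(0)=0$, and $\dot L=1$ on $[\tau,1]$.

**(P2)** $\varphi$ is absolutely continuous and nonnegative, $\varphi(1)=0$, and $\gamma\varphi(s)\le2s$ on $[\sigma,1]$. Moreover,
$$\varphi(s)=\frac\sigma\gamma\Big(\frac s\sigma\Big)^\gamma\ \text{ on }]0,\sigma[,\qquad\dot\varphi=1\ \text{ on }]\sigma,\tau[,\qquad\dot\varphi\le1\ \text{ on }]\tau,1[.$$

To state the third condition, put
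$$\Lambda=L/g,\qquad\chi=\max\{1,\dot\varphi\},\qquad\mu=\chi-\dot\varphi,\qquad S=\chi\Lambda+\varphi\dot\Lambda.$$
Here $\chi=(s/\sigma)^{\gamma-1}$ before $\sigma$ and $\chi=1$ after $\sigma$. Hence $S$ is locally absolutely continuous on $]0,1]$.

**(P3)** $g\dot S+\varphi\ddot L=0$ almost everywhere.

On $]\sigma,\tau[$, condition (P3) reads
$$2(\varphi g\dot\Lambda)'+\varphi\ddot g\Lambda=0. \tag{2.1}$$
The function $\mu$ is nonnegative and vanishes on $]0,\tau[$, so $\mu\dot L=\mu$. Set
$$N_F=\int_0^1\mu\Lambda\,ds,\qquad N_J=\int_0^1\mu\,ds.$$

**Example 2.1** Let $\sigma=\tau=0$ and $L(s)=s$. For $\gamma=1$, the weight $\varphi=0$ gives a profile with $N_F=N_J=1$. For $\gamma=2$, the weight $\varphi=s(1-s)$ gives a profile with $\mu=2s$, $N_F=2$ and $N_J=1$. In both cases $S=1$.

**Lemma 2.1** *Let $(L,\varphi)$ be a profile; if $\gamma=2$, let it be that of Example 2.1. Then for every trajectory and every $z\in M$,*
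$$\Pi\le N_F|Fz-b|^2+2N_JJ(z). \tag{2.2}$$
*In particular, $C(\gamma)\le\max\{N_F,N_J\}$. For $\gamma<2$, (2.2) holds even if the constraints of (1.1) are inconsistent.*

*Equality holds in (2.2) if $\gamma<1$, $\min_MJ=0$, $l(s)=L(s)(Fz-b)$, $j=0$ on $]0,\sigma[$, and $\dot x=z$ on $]\tau,1[$.*

**Proof.** Put $y=Fz-b$ and
$$\xi=\lambda-\Lambda y,\qquad f=y^T(\lambda-\tfrac12\Lambda y),\qquad H=gS+\varphi\dot L,\qquad\psi=J(z)+\lambda^Ty-D.$$
The definition of $d$ gives $\psi\ge0$. For vector functions $v_1,v_2$ write
$$B(v_1,v_2)=((gv_1)')^T(\chi v_2+\varphi\dot v_2).$$

*Step 1: an identity.* Lemma 1.2 and the relation $\dot\varphi=\chi-\mu$ give
$$(\varphi D)'=\chi j+B(\lambda,\lambda)-\mu\,(J(z)+\lambda^Ty-\psi).$$
By (P3) and $\mu\dot L=\mu$,
$$\begin{aligned}(Hf)'&=S(gf)'+\dot L(\varphi f)'\\
&=S(gf)'+\dot L(\chi f+\varphi\dot f)-\mu f\\
&=B(\lambda,\Lambda y)+B(\Lambda y,\lambda)-B(\Lambda y,\Lambda y)-\mu f\\
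&=B(\lambda,\lambda)-B(\xi,\xi)-\mu f.\end{aligned}$$
Define
$$V=\varphi D-Hf-\tfrac12g|\xi|^2,\qquad Z=B(\xi,\xi)-\tfrac12(g|\xi|^2)'.$$
Subtracting the two derivative formulas, we obtain
$$\chi j+\mu\psi+Z=\dot V+\mu J(z)+\tfrac12\mu\Lambda|y|^2. \tag{2.3}$$

*Step 2: the sign of $Z$.* On $]\sigma,1[$ we have $\chi=1$. Expansion gives
$$Z=\tfrac12\dot g\,|\xi+\varphi\dot\xi|^2+\varphi\,(g-\tfrac12\varphi\dot g)\,|\dot\xi|^2,$$
which is nonnegative because $\gamma\varphi\le2s$.

Suppose $\sigma>0$. The function $e=g\xi=l-Ly$ is Lipschitz and $e(0)=0$. On $]0,\sigma[$ we have $B(\xi,\xi)=\gamma^{-1}\sigma^{1-\gamma}|\dot e|^2$. The Cauchy–Schwarz inequality yields
$$\int_0^\sigma Z\,ds\ge\Big(\frac1\gamma-\frac12\Big)\sigma^{-\gamma}|e(\sigma)|^2\ge0.$$

*Step 3: the endpoints.* Since $\varphi(1)=0$ and $H(1)=\Lambda(1)$, we have $V(1)=-\frac12|l(1)|^2$. We claim that $\liminf_{s\to0}V(s)\ge0$. By (1.2), $D\ge-K_F|\lambda|$.

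Let $\gamma<2$. The functions $\lambda,\Lambda,\xi,f$ are $O(s^{1-\gamma})$. Also $\dot\Lambda=O(s^{-\gamma})$, whence $H=O(s+\varphi)$. The weight $\varphi$ is bounded, and it is $O(s)$ when $\gamma\ge1$. Therefore $\varphi|\lambda|$, $Hf$ and $g|\xi|^2$ tend to zero, and the claim follows.

Let $\gamma=2$. Then $H=s$ and $V=\varphi D-\frac12|s\lambda|^2$. By Lemma 1.1, $s\lambda=l(s)/s\to0$, which again proves the claim. This is the only use of consistency.

Now integrate (2.3) over $[\eta,1]$ and let $\eta\to0$. Since $\chi j\ge j$ and $\mu\psi\ge0$, we get (2.2). Under the conditions listed for equality, $\xi$, $\mu\psi$, $(\chi-1)j$ and $V(0+)$ all vanish. □

The next lemma supplies the last piece of a profile.

**Lemma 2.2** *Let $0\le\gamma<2$, $\gamma\ne1$, $0<\tau<1$, and $L(s)=s+m$ on $[\tau,1]$. Suppose that $(1-\gamma)m\ge0$ and $(1-\gamma)\dot\Lambda(\tau)>0$. Then $\dot\Lambda$ does not vanish on $[\tau,1]$. Put*
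$$\varphi=(\Lambda(1)-\Lambda)/\dot\Lambda\quad\text{on }[\tau,1]. \tag{2.4}$$
*If $\gamma\varphi(\tau)\le2\tau$, then the requirements of (P2) and (P3) on $[\tau,1]$ are met. For a profile ending in this way,*
$$N_J=1-\tau+\varphi(\tau),\qquad N_F=(1-\tau)\Lambda(1)+\varphi(\tau)\Lambda(\tau). \tag{2.5}$$

**Proof.** Let $\nu=\gamma m/(1-\gamma)\ge0$. Then $\dot\Lambda=(1-\gamma)s^{-\gamma-1}(s-\nu)$, and $\tau>\nu$ by assumption. Hence $\dot\Lambda$ keeps its sign, $\varphi\ge0$, and $\varphi(1)=0$. Further,
$$\frac{\ddot\Lambda}{\dot\Lambda}=-\frac{\gamma+1}s+\frac1{s-\nu}\ge-\frac\gamma s,\qquad\text{so}\qquad\dot\varphi\le-1+\frac{\gamma\varphi}s.$$
The function $q=2s-\gamma\varphi$ therefore satisfies $\dot q\ge2-\gamma+\gamma q/s$. Since $q(\tau)\ge0$, we get $q\ge0$ on $[\tau,1]$, and then $\dot\varphi\le1$.

Thus $\chi=1$ and $S=\Lambda(1)$ on this interval, which gives (P3). To obtain (2.5), integrate $\mu=1-\dot\varphi$ and $\mu\Lambda=\Lambda(1)-(\varphi\Lambda)'$. □

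### 2.2 Lower Estimate

**Lemma 2.3** *Let $\gamma\ge0$. Let $L\in C^1[0,1]$ have an absolutely continuous derivative, with $L(0)=0$ and $\dot L(1)=1$. Suppose that $\Lambda=L/g$ is bounded on $]0,1]$, and that one of $\dot L,\Lambda$ is nonincreasing while the other is nondecreasing. Let $j$ be the primitive of $-\Lambda\ddot L$ whose minimum on $[0,1]$ is zero.*

*1) There is a problem (1.1), (1.2) with $n=2$, $r=1$ and linear $J$, and a trajectory, such that $l=L$ and $\dot x(s)=u(s):=(\dot L(s),j(s))$ on $[0,1]$. Hence*
$$C(\gamma)\ge\frac{P_2(x(1))}{P_2(u(1))}=\frac{L(1)^2+2\int_0^1j\,ds}{1+2j(1)}. \tag{2.6}$$

*2) If $(\Lambda(1)-\Lambda)\ddot L$ is not zero almost everywhere, then $C(\gamma)>1$.*

**Proof.** Choose $\zeta\ge0$ with $\zeta\ge j+\Lambda\dot L$ on $]0,1]$. Let $M$ be the convex hull of the curve $u([0,1])$ and the point $(0,\zeta)$. Put $J(z)=z^{(2)}$, $Fz=z^{(1)}$ and $b=0$. The point $(0,\zeta)$ is feasible, and (1.2) holds.

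Let $\ell_s(z)=z^{(2)}+\Lambda(s)z^{(1)}$. The monotonicity assumption gives, for all $s>0$ and $s'$,
$$\ell_s(u(s'))-\ell_s(u(s))=\int_s^{s'}(\Lambda(s)-\Lambda(\rho))\ddot L(\rho)\,d\rho\ge0. \tag{2.7}$$
Together with the choice of $\zeta$, this shows that $u(s)$ minimizes $\ell_s$ over $M$. So $x(s)=\int_0^su$ solves the inclusion on $[0,1]$, and it extends to a trajectory. This proves 1).

Under the assumption of 2), inequality (2.7) with $s=1$ is strict for small $s'$. Averaging over $s'$ gives $\ell_1(x(1))>\ell_1(u(1))$. But $2\ell_1$ is the derivative of $P_2$ at $x(1)$. Hence $x(1)$ does not minimize $P_2$ over $M$. □

**Remark 2.1** These lower bounds do not depend on tie-breaking. For any two trajectories, adding the two minimality inequalities gives $(|l_1-l_2|^2)'\le0$. So $l$ is unique, and then $j$ is unique by Lemma 1.2. In the planar problems above, $l$ and $j$ determine the trajectory.

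## 3 Solutions in Growing Time

### 3.1 Sublinear Gains

Let $0\le\gamma<1$ and $\sigma_0=\gamma/(1-\gamma)$. For $\gamma>0$, let $w$ be the $C^1$ function on $]0,\infty[$ that equals $s^{1-\gamma}$ for $s\le\sigma_0$ and solves the linear equation
$$2\big((s+1)s^\gamma\dot w\big)'=\gamma(1-\gamma)(s+1)s^{\gamma-2}w\qquad(s>\sigma_0). \tag{3.1}$$
For $\gamma=0$ take the solution $w(s)=\ln(1+s)$. Put $W(s)=s^\gamma w(s)$.

By (3.1), $(s+1)s^\gamma\dot w$ does not decrease while $w>0$. Hence $w$, $\dot w$ and $\dot W$ are positive. With $g=s^\gamma$, equation (3.1) also gives
$$2(s+1)\ddot W=(s+1)\ddot g\,w+2\big((s+1)\dot g-g\big)\dot w<0\qquad(s>\sigma_0), \tag{3.2}$$
because $\ddot g\le0$ and $\gamma(s+1)<s$ there.

Consider two equations for $\theta$ and $R$:
$$R^{-\gamma}\big(W(\theta)+\dot W(\theta)(R-\theta)\big)=w(\theta)+(\theta+1)\dot w(\theta), \tag{3.3}$$
$$(R+1)w(\theta)+(R-\theta)(\theta+1)\dot w(\theta)=(R+1)R^{1-\gamma}\dot W(\theta). \tag{3.4}$$

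**Theorem 3.1** *Let $0\le\gamma<1$.*

*1) The system (3.3), (3.4) has a solution with $R>\theta>\sigma_0$.*

*2) For every such solution, $C(\gamma)=1+1/R$. This factor is attained by a problem with $n=2$, $r=1$ and linear $J$.*

**Proof.** *A family of profiles.* Fix a positive $\theta\ge\sigma_0$. Let $W_\theta$ equal $W$ on $[0,\theta]$ and follow its tangent line afterwards. By (3.2), $W_\theta$ is concave.

For $s\ge\theta$, the derivative of $s^{-\gamma}W_\theta(s)$ is $s^{-\gamma-1}$ times an increasing affine function that is positive at $\theta$. So $s^{-\gamma}W_\theta(s)$ increases strictly to infinity. Thus (3.3) has a unique root $R=R(\theta)>\theta$, and this root is continuous in $\theta$. Put
$$L(s)=\frac{W_\theta(Rs)}{R\,\dot W(\theta)},\qquad\sigma=\frac{\sigma_0}R,\qquad\tau=\frac\theta R.$$
Define $\varphi$ as in (P2) on $]0,\sigma[$, by $\varphi=s+1/R$ on $[\sigma,\tau]$, and by (2.4) on $[\tau,1]$. If $\sigma>0$, the pieces agree at $\sigma$ because $\sigma/\gamma=\sigma+1/R$. They agree at $\tau$ by (3.3).

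We check the three intervals.

- On $]0,\sigma[$, $L$ is linear and $S=(\varphi\Lambda)'$ is constant, so (P3) holds.
- On $]\sigma,\tau[$, equation (2.1) is a rescaling of (3.1).
- On $[\tau,1]$, Lemma 2.2 applies. Indeed, $m\ge0$ by concavity, $\dot\Lambda(\tau)>0$, and $\gamma(\tau+1/R)\le\tau$.

So $(L,\varphi)$ is a profile. By (2.5) and (3.3),
$$N_J=1+\frac1R,\qquad N_F=\frac{R^{\gamma-2}}{\dot W(\theta)}\Big((R+1)w(\theta)+(R-\theta)(\theta+1)\dot w(\theta)\Big).$$
Thus (3.4) is the equation $N_F=N_J$. Also, $\dot L$ is nonincreasing and $\Lambda$ is bounded and strictly increasing, so Lemma 2.3 applies to $L$.

*Assertion 2.* Lemma 2.1 gives $C(\gamma)\le1+1/R$. In the problem of Lemma 2.3, take $z=u(1)$. The function $j$ is nondecreasing and vanishes on $[0,\sigma]$, and $u=z$ on $[\tau,1]$. All conditions for equality in Lemma 2.1 hold. Hence
$$P_2(x(1))=(1+1/R)P_2(z),\qquad P_2(z)\ge1.$$
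By (2.6), $C(\gamma)=1+1/R$. It follows that $z$ minimizes $P_2$ and that the factor is attained.

*Assertion 1 for $\gamma>0$.* At $\theta=\sigma_0$ we have $L(s)=s$. Then $\Lambda<1$ on $]0,1[$, so $N_F<N_J$.

Suppose that $N_F<N_J$ for all $\theta$. Lemma 2.1 would give $C(\gamma)\le1+1/R(\theta)$, and the right side tends to 1 as $\theta\to\infty$. However, (3.2) and assertion 2 of Lemma 2.3, applied with any $\theta>\sigma_0$, give $C(\gamma)>1$. By continuity, $N_F=N_J$ for some $\theta>\sigma_0$.

*Assertion 1 for $\gamma=0$.* Put $k=1/(1+\theta)$. Equation (3.3) gives $R=2\theta+1=(2-k)/k$. Equation (3.4) then becomes
$$k-\ln k=3/2, \tag{3.5}$$
which has exactly one root in $]0,1[$. □

### 3.2 $\alpha$-Shifting

The last computation settles the question for the feedback of [1].

**Theorem 3.2** *Let $k=0.3017\ldots$ be the root of (3.5) in $]0,1[$. For every problem (1.1), (1.2) and every trajectory under (1.3) with $\gamma=0$,*
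$$P_{\alpha/t}(x(t)/t)\le\frac2{2-k}\,P^0_{\alpha/t}\qquad(t>0).$$
*The constant $C(0)=2/(2-k)=1.1776\ldots$ cannot be reduced.*

**Proof.** Apply Theorem 3.1 with $R=(2-k)/k$. □

**Example 3.1** The extremal problem is explicit. Minimize $z^{(2)}$ subject to $z^{(1)}=0$ over the convex hull of the point $(0,2)$ and the arc
$$z^{(2)}=\frac{z^{(1)}\ln(kz^{(1)})-z^{(1)}+1/k}{2-k},\qquad1\le z^{(1)}\le1/k.$$
For $\alpha=2$ one finds $x(1)\approx(1.294,\,0.525)$, while $P_2$ is minimized at $z\approx(1,\,0.657)$. The two penalty values are approximately $2.726$ and $2.314$.

**Example 3.2** Let $J\ge0$ be convex on $\mathbf R^n$, and let $F$ and $b$ be arbitrary. Let $u(\cdot)$ be a measurable, locally bounded solution of the inverse scale space flow
$$\int_0^tF^T(b-Fu(s))\,ds\in\partial J(u(t))\qquad\text{for almost all }t.$$
For differentiable $J$, this is the mirror flow for least squares started at a minimizer of $J$. The time average $\bar u(t)=t^{-1}\int_0^tu$ satisfies
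$$\tfrac12|F\bar u(t)-b|^2+\tfrac1tJ(\bar u(t))\le C(0)\inf_{z\in\mathbf R^n}\Big\{\tfrac12|Fz-b|^2+\tfrac1tJ(z)\Big\}.$$
To see this, fix $t$ and $z$, and let $M$ be a ball containing $z$ and $u([0,t])$. The primitive of $u$ solves the inclusion on $[0,t]$ with $\gamma=0$ and $\alpha=2$. Lemma 2.1 applies without consistency.

In particular, for the $\ell_1$ norm the averaged flow is within 17.8% of the optimal lasso value at every value of the regularization parameter. We do not claim that the constant is optimal for this particular $J$.

### 3.3 Discrete Control Pattern

Let $\gamma=0$ and $\delta>0$. As in [1], a $\delta$-trajectory $x_\delta(\cdot)$ starts at zero and moves on each interval $[i\delta,(i+1)\delta]$ with a constant velocity taken from $\mathcal U(i\delta,x_\delta(i\delta))$.

**Theorem 3.3** *For $\gamma=0$, every $\delta$-trajectory satisfies*
$$P_{\alpha/t}(x_\delta(t)/t)^{1/2}\le\big(C(0)P^0_{\alpha/t}\big)^{1/2}+K_F(2\delta/t)^{1/2}\qquad(t>0).$$

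**Proof.** After normalization the step is $h=\delta/t$. Let $\hat s$ be the last grid point not exceeding $s$. Then $\int_0^s(\rho-\hat\rho)\,d\rho\le hs/2$. Put $l_\delta(s)=Fx_\delta(s)-sb$, and let $x(\cdot)$ be a trajectory in continuous time.

Adding the minimality inequalities of the two controls gives
$$(\dot l_\delta(s)-\dot l(s))^T(l_\delta(\hat s)-l(s))\le0.$$
Hence $(|l_\delta-l|^2)'\le4K_F^2(s-\hat s)$, and
$$|l_\delta(s)-l(s)|^2\le2K_F^2hs. \tag{3.6}$$

Let $E=\int_0^1|\dot l|^2ds$. Since $\lambda=l$, Lemma 1.2 gives $E\le D(1)$. The definition of $d$ gives $2D(1)\le P_2^0+|l(1)|^2\le P_2^0+E$. Therefore $E\le P_2^0$.

For almost all $s$,
$$\begin{aligned}J(\dot x_\delta)+l_\delta^T\dot l_\delta&\le d(l_\delta(\hat s))+K_F^2(s-\hat s)\\
&\le D+\dot l^T(l_\delta(\hat s)-l)+K_F^2(s-\hat s)\\
&\le D+|\dot l|\,|l_\delta-l|+2K_F^2(s-\hat s).\end{aligned}$$
Twice the integral of the left side is at least $P_2(x_\delta(1))$. By Lemmas 1.2 and 2.1, $2\int_0^1D\,ds=\Pi\le C(0)P_2^0$. Using (3.6) and the Cauchy–Schwarz inequality, we obtain
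$$P_2(x_\delta(1))\le C(0)P_2^0+2K_F(hP_2^0)^{1/2}+2K_F^2h.$$
This does not exceed the square of the asserted bound. □

## 4 Immediate Solution Trajectories

In [1, Section 4], trajectories with $\operatorname{dist}(x(t)/t,X^0)\to0$ as $t\to0$ are obtained by regularizing half-space shifting. By Lemma 1.1, the feedback (1.3) produces such trajectories for every $\gamma>1$. The parameter $a(t)$ now grows from zero, so the penalty path is traversed away from the solution set. We show that the ratios follow it within a problem-independent factor exactly when $\gamma\le2$.

For $1<\gamma<2$ put
$$p=\tfrac12\big(\gamma+\sqrt{\gamma(2-\gamma)}\big).$$
Then $1<p<\gamma$ and
$$2p(p-\gamma)+\gamma(\gamma-1)=0. \tag{4.1}$$
Let $\tau\in\,]0,1[$ be the root of
$$\tau^{\gamma-1}\big(p-(p-1)\tau\big)=1+p-\gamma. \tag{4.2}$$
It exists and is unique, since the left side increases strictly from 0 to 1 on $[0,1]$ and the right side lies in $]0,1[$.

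**Theorem 4.1** *1) $C(1)=1$.*

*2) For $1<\gamma<2$, with $p$ and $\tau$ as above,*
$$C(\gamma)=\Big(1-\tau+\frac\tau p\Big)^2+\frac{\gamma-1}{p^2}\,\tau^{2-\gamma}>1. \tag{4.3}$$

*3) $C(2)=2$, and $C(\gamma)=\infty$ for $\gamma>2$.*

*4) For $1\le\gamma\le2$, the factor is needed only on the discrepancy term: every trajectory satisfies*
$$P_{a(t)}(x(t)/t)\le C(\gamma)|Fz-b|^2+a(t)J(z)\qquad(z\in M,\ t>0).$$

**Proof.** *Lower bounds.* Let $\gamma>1$. For the moment take arbitrary $p\in\,]1,\gamma[$ and $\tau\in\,]0,1]$, and put
$$L(s)=\frac\tau p\Big(\frac s\tau\Big)^p\quad(s\le\tau),\qquad L(s)=s-\tau+\frac\tau p\quad(s\ge\tau). \tag{4.4}$$
This function is convex, and $\Lambda$ is strictly decreasing. Since $\Lambda$ is unbounded near zero, we modify $L$ there.

Fix $\eta\in\,]0,\tau[$ and put
$$\eta'=\eta\,\frac{\gamma(p-1)}{p(\gamma-1)}<\eta.$$
The tangent line to $L$ at $\eta$, divided by $s^\gamma$, has zero derivative at $\eta'$ and decreases on $[\eta',\eta]$. Replace $L$ by this tangent on $[\eta',\eta]$, and by the matching multiple of $s^\gamma$ on $[0,\eta']$. The modified function is $C^1$ and convex, and its ratio to $s^\gamma$ is bounded and nonincreasing.

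Lemma 2.3 applies to the modified function, and its assertion 2 gives $C(\gamma)>1$. Here $j(1)=0$, and integration by parts gives
$$\int_0^1j\,ds=\int_0^1s\Lambda\ddot L\,ds\ge\int_\eta^\tau s\Lambda\ddot L\,ds.$$
The last integral involves only the unmodified part of $L$. Letting $\eta\to0$ in (2.6), we get
$$C(\gamma)\ge\Big(1-\tau+\frac\tau p\Big)^2+\frac{2(p-1)}p\,\tau^{2-2p}\int_0^\tau s^{2p-\gamma-1}ds. \tag{4.5}$$

- For $\gamma>2$, take $p=\gamma/2$. The integral diverges, so $C(\gamma)=\infty$.
- For $\gamma=2$, take $\tau=1$. The right side is $p^{-2}+p^{-1}$, which tends to 2 as $p\to1$.
- For $1<\gamma<2$, take $p$ and $\tau$ as in the theorem. Equation (4.1) is equivalent to $2p(p-1)=(\gamma-1)(2p-\gamma)$. So the right side of (4.5) equals the expression in (4.3).

*Upper bounds.* For $\gamma=1$ and $\gamma=2$, apply Lemma 2.1 to the profiles of Example 2.1.

Let $1<\gamma<2$, with $p$ and $\tau$ as in the theorem. Take $L$ from (4.4) without modification. Put $\sigma=0$ and $\varphi(s)=s$ on $[0,\tau]$, and define $\varphi$ by (2.4) on $[\tau,1]$.

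On $]0,\tau[$, the function $\Lambda$ is a multiple of $s^{p-\gamma}$, and (2.1) reduces to (4.1). Equation (4.2) says that
$$\Lambda(1)=(1+p-\gamma)\Lambda(\tau)=\Lambda(\tau)+\tau\dot\Lambda(\tau), \tag{4.6}$$
so $\varphi$ is continuous at $\tau$. Lemma 2.2 applies, since $m=\tau/p-\tau<0$, $\dot\Lambda(\tau)<0$ and $\gamma\tau\le2\tau$. Thus $(L,\varphi)$ is a profile.

By (2.5), $N_J=1$. Using $\Lambda(1)=1-\tau+\tau/p$, $\Lambda(\tau)=\tau^{1-\gamma}/p$ and (4.6), we find
$$N_F=\Lambda(1)^2-\frac\tau p\Lambda(1)+\tau\Lambda(\tau)=\Lambda(1)^2+\frac{\gamma-1}{p^2}\tau^{2-\gamma}.$$
This is the expression in (4.3). Lemma 2.1 gives $C(\gamma)\le\max\{N_F,1\}$. Since $C(\gamma)>1$, it follows that $C(\gamma)\le N_F$, which matches the lower bound.

For all $\gamma\in[1,2]$ the profiles used have $N_F=C(\gamma)$ and $N_J=1$. So assertion 4 follows from (2.2) and (1.5). □

**Example 4.1** For $\gamma=3/2$ one has $p\approx1.183$, $\tau\approx0.376$ and $C(3/2)\approx1.106$. Under the gain $\alpha t^{3/2}$, the ratios $x(t)/t$ approach $X^0$ as $t\to0$. At each $t>0$ they minimize $P_{\alpha\sqrt t}$ to within 11%.
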